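# Oracle Singular Value Shrinkage for Every Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learning problems call for recovering a large matrix from one noisy copy, and the usual method is to shrink its singular values. The best shrinkage rule is known when the rank is fixed, or when the spectrum has a well-behaved limit. We show that a single rule is asymptotically optimal for all matrices. The setting is an arbitrary $m\times n$ matrix, $m\le n$, observed in standard Gaussian noise. The benchmark is an oracle that knows the matrix and gives the observed singular vectors their best coefficients. We construct an explicit estimator with two properties. (i) Its risk is at most $1+O((\log n/n)^{1/5})$ times that of the oracle, plus $O(n^{-2})$. (ii) Its risk exceeds that of the oracle by $O(m\log n)$, whereas every estimator has worst-case excess at least $m$. Neither bound restricts the rank, norm, spectrum or aspect ratio. The estimator therefore attains the sharp asymptotic minimax constant on every orthogonally invariant class whose risk is not negligible.

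## 1. Introduction

Researchers often observe a noisy estimate of a large table of parameters. The table may hold the coefficients of many related regressions, the effects of many treatments on many outcomes, or the pixels of many image patches. A standard way to reduce the noise is to keep the singular vectors of the table and shrink its singular values. Hard thresholding, soft thresholding and several nonlinear rules are in use, and their ranking depends on the unknown matrix.

Existing theory identifies the best rule once an asymptotic regime has been chosen. One literature keeps the rank fixed. Another lets the rank grow with the dimension and assumes a limiting spectrum. A researcher with one matrix cannot verify either description, and many matrices fit neither. To our knowledge, it has remained open whether one data-driven rule can match the best shrinkage for every matrix. This article constructs such a rule.

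**Setup.** We observe $Y=\Theta+Z$, where $\Theta$ is an unknown $m\times n$ matrix, $m\le n$, and $Z$ has independent standard normal entries. Loss is squared Frobenius distance. We compare estimators with an oracle that sees both $Y$ and $\Theta$ but must use the singular vectors of $Y$. Its risk, $R^*(\Theta)$, is a lower bound on the risk of every singular value shrinker, however that shrinker is tuned.

**Data-driven shrinkage.** Our estimator $\widehat\Theta$ satisfies, for an absolute constant $C$ and every $\Theta$,

$$
E\|\widehat\Theta-\Theta\|_F^2\le R^*(\Theta)+C\min\Big\{m\log n,\ \Big(\frac{\log n}{n}\Big)^{1/5}R^*(\Theta)+\frac1{n^2}\Big\}.
$$

The second term in the minimum shows that the ratio to the oracle risk tends to one uniformly over all matrices with $R^*(\Theta)\ge 1/n$. The first term is optimal up to the logarithm. For scale, the risk of $Y$ itself is $mn$.

**Method.** We take the greatest convex minorant of a function built from the characteristic polynomial of the data. Its approximate slopes at the observed singular values give simultaneous confidence intervals for the oracle's coefficients. The lengths of these intervals obey deterministic bounds, valid for any configuration of singular values. This is why no assumption on the spectrum is needed.

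**Roadmap.** Section 2 describes the setting and earlier work. Section 3 studies the oracle and gives lower bounds. Section 4 defines the estimator and states the main results. Section 5 relates the construction to existing methods, and Section 6 concludes. All proofs are in the appendix.

## 2. Setup

Throughout, $1\le m\le n$, $n\ge2$ and $N=m+n$. Any known noise variance can be rescaled to one. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences, and $\|\cdot\|$ is the operator norm. Write

$$
Y=\sum_{i=1}^m\sigma_iu_iv_i'
$$

for the singular value decomposition. Almost surely, $\sigma_1>\dots>\sigma_m>0$.

**Spectral estimators.** An estimator is *spectral* if it has the form $\sum_i d_iu_iv_i'$. The coefficients $d_i$ may depend on the data in any way. Linear shrinkage, soft thresholding and hard thresholding are spectral, for any choice of their regularization parameters.

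**Loss and risk.** The risk of an estimator $\delta$ is $R(\delta,\Theta)=E\|\delta(Y)-\Theta\|_F^2$. The *oracle coefficients*, *oracle loss* and *oracle risk* are

$$
\theta_i=u_i'\Theta v_i,\qquad L^*=\|\Theta\|_F^2-\sum_{i=1}^m\theta_i^2,\qquad R^*(\Theta)=E[L^*].
$$

The $\theta_i$ are random. They are not the singular values of $\Theta$.

**Invariance.** A set of matrices, or a prior, is *invariant* if it is preserved by $\Theta\mapsto O_1\Theta O_2$ for all orthogonal $O_1$ and $O_2$. Examples are the matrices of rank at most $r$ and the balls of any Schatten norm.

### 2.1 Examples

**Tables of estimates.** The model applies directly when the entries of $Y$ are independent normal estimates with a common known standard error.

**Multi-task regression.** Suppose that several responses are regressed on one fixed design, with independent normal errors of known common variance. Express the responses in an orthonormal basis of the column space of the design. This gives our model, after transposing if necessary, and in-sample prediction loss becomes Frobenius loss. Reduced-rank regression is then a spectral estimator.

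### 2.2 Statistical literature

Shrinkage of singular values goes back to Efron and Morris (1972) and Stein (1974). Matsuda (2024) proves an oracle inequality for the Efron–Morris estimator relative to linear rules, with a remainder of order $m^2$. Candès, Sing-Long and Trzasko (2013) derive unbiased risk estimates for tuning spectral estimators. Bunea, She and Wegkamp (2011) and Chatterjee (2015) give finite-sample guarantees for thresholding, up to constant factors. Donoho and Gavish (2014) compute the minimax risk of soft thresholding.

Optimality with leading constant one is known in two regimes. For fixed rank, Shabalin and Nobel (2013), Nadakuditi (2014) and Gavish and Donoho (2017) find the limiting optimal shrinker. For proportional rank, Bun, Allez, Bouchaud and Potters (2016) derive a rotationally invariant estimator, following the work of Ledoit and Péché (2011) on covariance matrices. Troiani et al. (2022) and Pourkamali and Macris (2024) treat rectangular matrices, and the latter prove asymptotic optimality under Gaussian noise. These results concern sequences with a limiting spectrum. For symmetric matrices, Cipolloni, Erdős, Henheik and Kolupaiev (2023) control quantities analogous to $\theta_i$ in the bulk of the spectrum when the signal has bounded norm.

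Our question is the matrix form of the compound decision problem of Robbins (1951). For vectors, Jiang and Zhang (2009) show that the best componentwise rule can be matched in ratio over a wide range of means.

The proofs draw on several earlier ideas. Choi, Taylor and Tibshirani (2017) use the conditional law of one singular value given the others for inference on $\theta_i$. Estimating a monotone function by the slope of a convex envelope goes back to Grenander (1956). Lemma A.1 belongs to the theory of weighted polynomials (Mhaskar and Saff, 1985). The local scale in Lemma A.2 is a variant of a function introduced by Biane (1997). The proof of Theorem 2(b) uses a classical type of Poisson formula for the slit plane. We prove the versions that we need.

## 3. The risk function

### 3.1 General characterization

The loss of a spectral estimator is the oracle loss plus its squared distance from the oracle coefficients. Under an invariant prior, no estimator can improve on the oracle, whether spectral or not.

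**Lemma 1 (Characterization of loss).** *For any $d_1,\dots,d_m$,*

$$
\Big\|\sum_i d_iu_iv_i'-\Theta\Big\|_F^2=L^*+\sum_i(d_i-\theta_i)^2 .
$$

*For every invariant prior $\pi$ and every estimator $\delta$, $\int R(\delta,\Theta)\,d\pi\ge\int R^*(\Theta)\,d\pi$.*

Not knowing the oracle coefficients has an unavoidable cost.

**Proposition 1 (Lower bounds).**

*(a) Every estimator satisfies $\sup_\Theta\{R(\delta,\Theta)-R^*(\Theta)\}\ge m$.*

*(b) Suppose that, for every $\Theta$ and $i$, an interval $J_i(Y)$ misses $\theta_i$ with probability at most $1/n$. If $n$ exceeds an absolute constant, then $\sup_\Theta E\sum_i|J_i|^2\ge\frac12m\log n$.*

### 3.2 The distribution of the oracle coefficients

The next lemma restates the classical density of the singular value decomposition (James, 1954) without ordering or signs.

**Lemma 2 (Unordered singular values).** *Draw $(U,V,x)\in O(m)\times O(n)\times\mathbb R^m$ with density proportional to*

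$$
\prod_i|x_i|^{n-m}\prod_{i<j}|x_i^2-x_j^2|\ \exp\Big(\sum_i x_i\,u_i'\Theta v_i-\frac12\sum_i x_i^2\Big)
$$

*relative to Haar and Lebesgue measures, where $u_i$ and $v_i$ are the columns of $U$ and $V$. Then $\sum_i x_iu_iv_i'$ has the law of $Y$. The same holds if $x$ is restricted to $x_1>\dots>x_m>0$.*

Given everything else, each $x_i$ thus follows a one-parameter exponential family with natural parameter $u_i'\Theta v_i$. The same density shows that truncated oracle coefficients are small relative to the oracle risk.

**Lemma 3 (Truncated coefficients).** *For $1\le w\le2\sqrt n$ and every $\Theta$,*

$$
E\sum_i\min\{\theta_i^2,w^2\}\le C\frac{w}{\sqrt n}R^*(\Theta)+Cn^2e^{-n/2}.
$$

## 4. Data-driven shrinkage

### 4.1 The estimator

From the observed singular values, form

$$
p(x)=x^{n-m}\prod_{j=1}^m(x^2-\sigma_j^2),\qquad \Phi(x)=\frac{x^2}{2}-\log|p(x)| .
$$

The polynomial $p$ has $N$ real roots, and $\Phi=+\infty$ at each of them. Let $\varphi$ be the greatest convex minorant of $\Phi$, so that

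$$
\varphi^*(t)=\max_x\{tx-\Phi(x)\},\qquad \varphi(x)=\sup_t\{tx-\varphi^*(t)\}.
$$

For a tolerance $\ell>0$, define

$$
\Gamma(x,t)=\varphi(x)+\varphi^*(t)-tx,\qquad I_i=\{t:\Gamma(\sigma_i,t)\le\ell\}.
$$

Thus $I_i$ is the interval on which the convex function $t\mapsto\varphi^*(t)-t\sigma_i$ is within $\ell$ of its minimum. Our estimator takes $\ell=8\log n$ and sets

$$
\widehat\Theta=\sum_i\widehat\theta_iu_iv_i',\qquad \widehat\theta_i=\text{the point of }I_i\text{ closest to zero}.
$$

The function $\Phi$ is strictly convex on each of the at most $2m+2$ intervals cut out by the roots. The estimator can therefore be computed from one singular value decomposition and one-dimensional convex searches.

### 4.2 Intervals for the oracle coefficients

The intervals cover all the oracle coefficients at once.

**Theorem 1 (Simultaneous coverage).** *For every $\Theta$ and $\ell>0$,*

$$
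P(\theta_i\in I_i\text{ for all }i)\ge1-Cn^4e^{-\ell}-e^{-n/2}.
$$

The next theorem is the main technical result. It involves no probability.

**Theorem 2 (Interval lengths).** *For any $\sigma_1>\dots>\sigma_m>0$ and $0<\ell\le3n$,*

*(a) $\sum_{i=1}^m|I_i|^2\le Cm\ell$;*

*(b) $|I_i|\le Cn^{1/6}(i+\ell)^{1/3}$ for every $i$.*

For $\ell=8\log n$, part (a) matches Proposition 1(b) up to a constant. Part (b) prevents the error from concentrating on the few largest singular values, which matters when the oracle risk is small.

### 4.3 Uniform risk optimality

**Theorem 3 (Oracle inequality).** *For every $\Theta\in\mathbb R^{m\times n}$, with probability at least $1-Cn^{-4}$,*

$$
\|\widehat\Theta-\Theta\|_F^2\le L^*+Cm\log n .
$$

*Moreover, $R(\widehat\Theta,\Theta)\le R^*(\Theta)+\Delta(R^*(\Theta))$, where*

$$
\Delta(r)=C\min\big\{m\log n,\ (\log n/n)^{1/5}\,r+n^{-2}\big\}.
$$

Lemma 1 extends the comparison to estimators that are not spectral.

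**Corollary 1 (Adaptation).**

*(a) If an invariant prior has Bayes risk $B$, the integrated risk of $\widehat\Theta$ under that prior is at most $B+\Delta(B)$.*

*(b) If an invariant class has minimax risk $M$ over all estimators, the maximal risk of $\widehat\Theta$ on that class is at most $M+\Delta(M)$.*

One estimator is thus asymptotically minimax, with the sharp constant, along every sequence of invariant classes with $n\to\infty$ and $n^2M\to\infty$.

## 5. Discussion

### 5.1 Relation to known shrinkers

Away from the roots,

$$
\Phi'(x)=x-\frac{n-m}{x}-\sum_j\frac{2x}{x^2-\sigma_j^2}.
$$

Replacing the sum by a principal value integral against a limiting spectrum gives the rotationally invariant estimator. For $m=n$ and the spectrum of pure noise, it gives the Gavish–Donoho shrinker $\sqrt{(x^2-4n)_+}$. In finite samples, the expression is singular at exactly the points where it is needed. The convex minorant removes these singularities without a bandwidth. The proofs do not use these limiting formulas.

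### 5.2 Comparison with Choi, Taylor and Tibshirani (2017)

Those authors condition on the position of a singular value in the ordering, which confines it between its two neighbors. When the neighbors are close, that conditional experiment carries little information about $\theta_i$. We leave the position free, so the singular value ranges over the whole line. Simultaneous coverage does not depend on labels, so we can restore the order afterwards.

## 6. Conclusion

Under Gaussian noise, a researcher need not decide in advance whether a matrix has low rank, high rank or a regular spectrum. One estimator matches the best singular value shrinkage in all these cases, and its worst-case excess risk is within a factor of order $\log n$ of the smallest possible.

The analysis has limits. We do not know whether that logarithm is necessary for point estimation, and we do not claim that the exponent $1/5$ is optimal. The constants are conservative, and we have not studied numerical performance. The coverage argument requires Gaussian noise of known variance.

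# Appendix

## A.1 Preliminary results

We use the bound $P(\|Z\|>\sqrt m+\sqrt n+s)\le e^{-s^2/2}$ for $s\ge0$ (Davidson and Szarek, 2001, Theorem II.13). In particular, $P(\|Z\|>3\sqrt n)\le e^{-n/2}$. Note also that $|\sigma_i-\theta_i|=|u_i'Zv_i|\le\|Z\|$.

**The convex minorant.** Call $x$ a *contact point with slope $t$* if it maximizes $tx-\Phi(x)$. Every $t$ has a contact point. At such a point, $p(x)\ne0$, $\Phi'(x)=t$, and $t$ is a subgradient of $\varphi$.

Suppose the subdifferential of $\varphi$ at $x$ had nonempty interior. Each slope in that interior would have contact point $x$ and so would equal $\Phi'(x)$, which is impossible. Hence $\psi=\varphi'$ exists everywhere. It is continuous, nondecreasing, odd and onto. If $\psi(a)<t<\psi(a')$, every contact point with slope $t$ lies in $(a,a')$.

The set $\{t:\Gamma(x,t)\le\ell\}$ is the interval with endpoints

$$
t_-(x)=\sup_{h>0}\frac{\varphi(x)-\varphi(x-h)-\ell}{h},\qquad
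t_+(x)=\inf_{h>0}\frac{\varphi(x+h)-\varphi(x)+\ell}{h}.
$$

Both are nondecreasing in $x$, and $t_-(-x)=-t_+(x)$. For every $h>0$,

$$
\psi(x-h)-\ell/h\le t_-(x)\le\psi(x)\le t_+(x)\le\psi(x+h)+\ell/h. \tag{A.1}
$$

**Weighted polynomials.** For a polynomial with real roots $r$, counted with multiplicity, put

$$
G(z)=\sum_r\frac1{z-r},\qquad \kappa(x,\rho)=\sum_r\frac1{(x-r)^2+\rho^2},\qquad \nu(x,\eta)=\#\{r:|r-x|\le\eta\}.
$$

Each term of $\kappa(x,\rho)$ changes by a factor of at most three when $x$ moves by at most $\rho$.

**Lemma A.1.** *Let $q\not\equiv0$ have degree at most $N$ and only real roots. Let $x$ maximize $F(y)=|q(y)|e^{ty-y^2/2}$. For $0<\eta\le\rho$,*

$$
\nu(x,\eta)\le3\eta\rho\,(1+\kappa(x,\rho)),\qquad |x-t-\operatorname{Re}G(x+\mathrm i\rho)|\le5\rho\,(1+\kappa(x,\rho)). \tag{A.2}
$$

*Consequently:*

1. *$|x-t|\le11\sqrt N$;*
2. *the $k$-th nearest root is at distance at least $k/(6\sqrt N)$ from $x$;*
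3. *$F(y)\ge F(x)/e$ whenever $|y-x|\le1/(12\sqrt N)$.*

**Proof:** Let $H=x-t$ and $g(y)=\log|q(x+y)/q(x)|$. Maximality of $x$ means that

$$
g(y)\le Hy+y^2/2\quad\text{for all real }y. \tag{A.3}
$$

The density $k_\rho(y)=2\rho^3/\{\pi(y^2+\rho^2)^2\}$ has mean zero and variance $\rho^2$. Differentiate the Poisson formula

$$
\frac1\pi\int\frac{\log|y-a|}{y^2+\rho^2}\,dy=\frac{\log(a^2+\rho^2)}{2\rho}
$$

with respect to $\rho$. This gives

$$
\int k_\rho(y)\log|y-a|\,dy=\tfrac12\log(a^2+\rho^2)-\frac{\rho^2}{a^2+\rho^2}.
$$

Put $\Lambda(\rho)=\frac12\sum_r\log\{1+\rho^2/(x-r)^2\}\ge0$. Integrating (A.3) against $k_\rho(y-u)$ yields

$$
\Lambda(\rho)+\int_0^u\operatorname{Re}G(x+v+\mathrm i\rho)\,dv\le Hu+\frac{u^2+\rho^2}{2}+\rho^2\kappa(x+u,\rho). \tag{A.4}
$$

Take $u=0$. Then $\Lambda(\rho)\le\rho^2(\frac12+\kappa(x,\rho))$ for every $\rho$. Since $\Lambda'(\rho)=\rho\kappa(x,\rho)$, it follows that $(\Lambda(\rho)/\rho)'\ge-\frac12$. Hence

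$$
\frac{\Lambda(\eta)}{\eta}\le\frac{\Lambda(\rho)}{\rho}+\frac\rho2\le\rho(1+\kappa(x,\rho)).
$$

Each root within $\eta$ of $x$ contributes at least $\frac12\log2>\frac13$ to $\Lambda(\eta)$. This proves the first bound in (A.2).

For the second bound, take $u=\pm\rho$ in (A.4). Use $\Lambda\ge0$ and $|G'(x+v+\mathrm i\rho)|\le\kappa(x+v,\rho)\le3\kappa(x,\rho)$ for $|v|\le\rho$.

Now take $\rho=\sqrt N$, so that $\kappa\le1$ and $|G(x+\mathrm i\rho)|\le\sqrt N$. This gives claim 1. It also gives $\nu(x,\eta)\le6\sqrt N\eta$ for $\eta\le\sqrt N$, and that bound is trivial for larger $\eta$. Claim 2 follows.

By claim 2, $\sum_r(x-r)^{-2}\le60N$. Within $1/(12\sqrt N)$ of $x$, every root remains at least half as far away, so $(\log F)''\ge-241N$. Since $(\log F)'(x)=0$ and $241/288<1$, claim 3 follows. $\square$

Apply claim 1 to $p$. For $t<\psi(x)$, the contact points with slope $t$ lie to the left of $x$, and for $t>\psi(x)$ they lie to its right. Therefore

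$$
|\psi(x)-x|\le11\sqrt N\quad\text{for all }x. \tag{A.5}
$$

**A local scale.** Let $\mathcal R$ be the multiset of all roots of $p$ if $n<2m$, and of its nonzero roots otherwise. Thus $|\mathcal R|\le3m$. Define

$$
b(x)=\min\Big\{\rho\ge0:\sum_{r\in\mathcal R}(|x-r|+\rho)^{-2}\le1\Big\}.
$$

The function $b$ is 1-Lipschitz, and $b(r)\ge1$ for $r\in\mathcal R$. In the next lemma, $G$, $\kappa$ and $\nu$ refer to $p$.

**Lemma A.2.**

*(a) At every contact point $x$, $\nu(x,\eta)\le C\eta\max\{\eta,b(x)\}$ for all $\eta>0$.*

*(b) If $\rho\ge b(a)$, then $\psi(a+\rho)-\psi(a-\rho)\le C\rho$.*

*(c) Suppose that finitely many points $a_k$ have $b_k=b(a_k)>0$, and that the intervals $(a_k-b_k/2,\,a_k+b_k/2)$ are disjoint. Then $\sum_kb_k^2\le Cm$.*

**Proof:** If $n\ge2m$ and $x$ is a contact point, claim 2 of Lemma A.1 gives $|x|\ge(n-m)/(6\sqrt N)$. The roots outside $\mathcal R$ therefore contribute at most $(n-m)/x^2\le108$ to $\kappa(x,\rho)$. The roots in $\mathcal R$ contribute at most $2$ to $\kappa(a,\rho)$ when $\rho\ge b(a)$. Hence, for any $m\le n$,

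$$
\kappa(x,\rho)\le114\quad\text{if }x\text{ is a contact point},\ \rho\ge b(a)\text{ and }|x-a|\le\rho .
$$

Part (a) follows from (A.2) with $a=x$ and $\rho=\max\{\eta,b(x)\}$.

For (b), take slopes $t,t'$ strictly between $\psi(a-\rho)$ and $\psi(a+\rho)$. Their contact points $x,x'$ lie within $\rho$ of $a$. By the Cauchy–Schwarz inequality,

$$
|G(x+\mathrm i\rho)-G(x'+\mathrm i\rho)|\le|x-x'|\sqrt{\kappa(x,\rho)\kappa(x',\rho)}\le C\rho .
$$

The second bound in (A.2) now gives $|t-t'|\le C\rho$.

For (c), let $D_{kr}=(|a_k-r|+b_k)^{-2}$ for $r\in\mathcal R$. Since $b_k>0$, we have $\sum_rD_{kr}=1$. With $S=\sum_kb_k^2=\sum_{k,r}b_k^2D_{kr}$, the Cauchy–Schwarz inequality gives

$$
S^2\le\Big(\sum_{k,r}b_k\,b(r)D_{kr}\Big)\Big(\sum_{k,r}\frac{b_k^3D_{kr}}{b(r)}\Big). \tag{A.6}
$$

If $|x-a_k|<b_k/2$, the Lipschitz property gives $|x-r|+b(r)\le2(|a_k-r|+b_k)$. By disjointness,

$$
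\sum_kb_kD_{kr}\le4\int\frac{dx}{(|x-r|+b(r))^2}=\frac8{b(r)} .
$$

So the first factor in (A.6) is at most $24m$.

If $|x-r|\le b(r)/2$, then $D_{kr}\le4(|x-a_k|+b_k)^{-2}$ and $b(r)^{-2}\le4(|x-r|+b(x))^{-2}$. Therefore

$$
\sum_r\frac{D_{kr}}{b(r)}=\sum_r\int_{|x-r|\le b(r)/2}\frac{D_{kr}}{b(r)^2}\,dx\le16\int\frac{dx}{(|x-a_k|+b_k)^2}=\frac{32}{b_k}.
$$

So the second factor is at most $32S$, and $S\le768m$. $\square$

## A.2 Proofs

**Proof of Lemma 1:** The matrices $u_iv_i'$ are orthonormal, which gives the identity.

An invariant prior is a mixture of uniform distributions on orbits, so it suffices to consider one orbit. The posterior mean then satisfies $\delta(O_1YO_2)=O_1\delta(Y)O_2$. Reflecting $u_i$ and $v_i$ simultaneously fixes $Y$, and hence fixes $\delta(Y)$. Complete the $v_i$ to a basis of $\mathbb R^n$. The reflection reverses the sign of $u_i'\delta(Y)v_j$ for $j\ne i$, so those entries vanish. The posterior mean is thus spectral, and its loss is at least $L^*$. $\square$

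**Proof of Proposition 1:** Give $\Theta$ independent $N(0,\tau^2)$ entries and let $\gamma=\tau^2/(1+\tau^2)$. Then $\Theta=\gamma Y+W$, where $W$ is independent of $Y$ and has independent $N(0,\gamma)$ entries. The Bayes risk is $\gamma mn$. The oracle loss is $\|W\|_F^2-\sum_i(u_i'Wv_i)^2$, which has mean $\gamma(mn-m)$. Letting $\tau\to\infty$ proves (a).

For (b), take $\tau=1$. Given $Y$, $\theta_i$ is normal with variance $1/2$. An interval of length at most $\sqrt{\log n}$ misses it with conditional probability at least $n^{-1/4+o(1)}$, which exceeds $2/n$ for large $n$. So $|J_i|^2>\log n$ with probability at least $1/2$ under this prior. $\square$

**Proof of Lemma 2:** Consider the measure

$$
\prod_i|x_i|^{n-m}\prod_{i<j}|x_i^2-x_j^2|\,dx\,dU\,dV.
$$

On $x_1>\dots>x_m>0$, the map $(U,V,x)\mapsto\sum_ix_iu_iv_i'$ sends it to a constant multiple of Lebesgue measure (James, 1954). Every other ordering and choice of signs contributes the same image measure, because signed permutations can be absorbed into $U$ and $V$. Multiplying by the Gaussian density proves the lemma. $\square$

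**Proof of Lemma 3:** Use the ordered form of Lemma 2, and write $E_\sigma$ for expectation given the singular values. The conditional density of $(U,V)$ is proportional to $\exp(\sum_i\sigma_i\theta_i)$. Let $B_{ij}=u_i'\Theta v_j$, and set $\sigma_j=0$ and $B_{ji}=0$ for $j>m$. Then

$$
L^*=\sum_{i\le m}\ \sum_{i<j\le n}(B_{ij}^2+B_{ji}^2).
$$

We use three invariances of Haar measure.

First, rotate $v_i$ and $v_j$ in their plane, where $j>i$. The derivatives of $\theta_i$, $\theta_j$ (when $j\le m$) and $B_{ij}$ are $B_{ij}$, $-B_{ji}$ and $-\theta_i$. Integration by parts applied to $B_{ij}$ gives

$$
E_\sigma\theta_i=E_\sigma[\sigma_iB_{ij}^2-\sigma_jB_{ij}B_{ji}]\le\tfrac32\sigma_iE_\sigma[B_{ij}^2+B_{ji}^2].
$$

Second, reversing $v_i$ gives $E_\sigma\theta_i=E_\sigma[|\theta_i|\tanh(\sigma_i|\theta_i|)]$. Let $m'=\lceil m/2\rceil$. For $i\le m'$ there are at least $n/3$ indices $j>i$. Summing the last display over these pairs gives

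$$
E\sum_{i\le m'}Q_i\le\tfrac92R^*(\Theta),\qquad Q_i=\frac{n|\theta_i|\tanh(\sigma_i|\theta_i|)}{\sigma_i}. \tag{A.7}
$$

We have $\tanh a\ge\frac12\min\{a,1\}$ for $a\ge0$, and $\sigma_i\le|\theta_i|+\|Z\|$. On the event $\|Z\|\le3\sqrt n$, it follows that

$$
Q_i\ge c\min\{n\theta_i^2,\ \sqrt n|\theta_i|,\ n\}\ge c\,\frac{\sqrt n}{w}\min\{\theta_i^2,w^2\}. \tag{A.8}
$$

Third, for $i<j\le m$, exchange $(u_i,v_i)$ with $(u_j,v_j)$ and sum over the signs of $v_i$ and $v_j$. Given the unordered pair $\{|\theta_i|,|\theta_j|\}=\{\alpha,\beta\}$ with $\alpha>\beta$, the odds that $|\theta_i|=\alpha$ are

$$
\frac{\cosh(\sigma_i\alpha)\cosh(\sigma_j\beta)}{\cosh(\sigma_i\beta)\cosh(\sigma_j\alpha)}\ge1 .
$$

The inequality holds because $\cosh(s\alpha)/\cosh(s\beta)$ increases in $s\ge0$. So $E\min\{\theta_i^2,w^2\}$ is nonincreasing in $i$, and its sum over all $i$ is at most twice its sum over $i\le m'$.

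Combine this with (A.7) and (A.8). The event $\|Z\|>3\sqrt n$ contributes at most $2mw^2e^{-n/2}$. $\square$

**Proof of Theorem 1:** Use the unordered form of Lemma 2. Since $\Gamma(-x,-t)=\Gamma(x,t)$, it suffices to control $\Gamma(X,\theta)$ for each pair $X=x_i$, $\theta=u_i'\Theta v_i$.

Fix $i$ and condition on $U$, $V$ and $(x_j)_{j\ne i}$. Then $\theta$ is fixed, and $X$ has density

$$
f(x)\propto|q(x)|e^{\theta x-x^2/2},\qquad q(x)=x^{n-m}\prod_{j\ne i}(x^2-x_j^2).
$$

Claim 3 of Lemma A.1 implies $\max f\le C\sqrt n$. Define

$$
F_t(x)=|q(x)|e^{t(x-X)-x^2/2},\qquad M(t)=\max_x|x^2-X^2|F_t(x)=e^{\varphi^*(t)-tX}.
$$

Then $e^{\Gamma(X,\theta)}=M(\theta)/\inf_tM(t)$. The value $A=F_t(X)$ does not depend on $t$.

To bound $M(t)$ from below, let $h=1/(12\sqrt N)$. The closed interval of radius $h$ around a maximizer of $F_t$ contains a point $x$ at distance at least $h/2$ from both $X$ and $-X$. One of these two distances is at least $|X|$. By claim 3, $F_t(x)\ge A/e$. Hence

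$$
M(t)\ge c\,n^{-1}(1+|X|)A\quad\text{for every }t .
$$

To bound $M(\theta)$ from above, suppose that $|X-\theta|\le3\sqrt n$. By claim 1 applied to $p$, the maximum defining $M(\theta)$ is attained within $C\sqrt n$ of $X$. Therefore

$$
M(\theta)\le Cn(1+|X|)\max F_\theta=Cn(1+|X|)A\,\frac{\max f}{f(X)} .
$$

Together, the two bounds give $e^{\Gamma(X,\theta)}\le Cn^{5/2}/f(X)$. So $\Gamma(X,\theta)>\ell$ requires $f(X)\le Cn^{5/2}e^{-\ell}$. Integrating $f$ over this part of an interval of length $6\sqrt n$,

$$
P\big(\Gamma(X,\theta)>\ell,\ |X-\theta|\le3\sqrt n\big)\le Cn^3e^{-\ell}.
$$

Sum over $i$, and use $|X-\theta|=|u_i'Zv_i|\le\|Z\|$. $\square$

**Proof of Theorem 2(a):** Suppose that $b(\sigma_i)\le\sqrt\ell$. Then (A.1) with $h=\sqrt\ell$ and Lemma A.2(b) give $|I_i|\le C\sqrt\ell$. These indices contribute at most $Cm\ell$.

Divide the remaining singular values into groups as follows. Among those not yet assigned, let $a_k$ be one with the largest value of $b$, and put $b_k=b(a_k)$. Group $k$ consists of the unassigned singular values within $b_k$ of $a_k$. The intervals $(a_k-b_k/2,a_k+b_k/2)$ are disjoint. By Lemma A.2(c), it suffices to show that group $k$ contributes at most $C\ell b_k^2$.

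By the definition of $b$, the group has at most $4b_k^2$ members. Since $b_k>\sqrt\ell$, (A.1) with $h=b_k$ and Lemma A.2(b) show that all its intervals $I_i$ lie in one interval $J$ of length at most $Cb_k$.

For $t<s$, define

$$
E_{t,s}=\{x:\psi(x)>s,\ \Gamma(x,t)\le\ell\}.
$$

Whenever $t_-(\sigma_i)<t<s<\psi(\sigma_i)$, we have $\sigma_i\in E_{t,s}$. With $i$ ranging over the group, it follows that

$$
\frac12\sum_i\big(\psi(\sigma_i)-t_-(\sigma_i)\big)^2\le\int_J\int_t^\infty\#\{i:\sigma_i\in E_{t,s}\}\,ds\,dt. \tag{A.9}
$$

For all but countably many $s$, the set $\psi^{-1}(s)$ is a single contact point $x_s$. Since $\Gamma(\cdot,t)$ increases to the right of $x_s$, the set $E_{t,s}$ is then empty or an interval with left endpoint $x_s$. We claim that

$$
\#\{i:\sigma_i\in E_{t,s}\}\le Cb_k|E_{t,s}| .
$$

If $|E_{t,s}|\ge b_k$, this follows from the size of the group. If $|E_{t,s}|<b_k$ and the count is not zero, then $|x_s-a_k|\le2b_k$. In that case $b(x_s)\le3b_k$, and Lemma A.2(a) applies.

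The function $\Gamma(\cdot,t)$ has derivative $\psi-t$ and minimum zero, and it tends to infinity. Hence

$$
\int_t^\infty|E_{t,s}|\,ds=\int(\psi(x)-t)_+\,1\{\Gamma(x,t)\le\ell\}\,dx=\ell .
$$

The right side of (A.9) is thus at most $Cb_k\ell|J|\le C\ell b_k^2$. The same argument, with $s<t$ and the sets $\{x:\psi(x)<s,\ \Gamma(x,t)\le\ell\}$, bounds $\sum_i(t_+(\sigma_i)-\psi(\sigma_i))^2$. $\square$

**Proof of Theorem 2(b):** We show that, for every $h>0$,

$$
\psi(\sigma_i+h)-\psi(\sigma_i-h)\le C\big(h+n^{1/4}h^{1/2}+i/h\big). \tag{A.10}
$$

The result then follows from (A.1) with $h=(i+\ell)^{2/3}n^{-1/6}$, because $i+\ell\le4n$.

Take slopes $t<t'$ strictly between $\psi(\sigma_i-h)$ and $\psi(\sigma_i+h)$. They have contact points $x<x'$ within $h$ of $\sigma_i$. Let $H=x-t$, and write the roots of $p$ as $x+a$. Put

$$
g(y)=\log|p(x+y)/p(x)|=\sum_a\log|1-y/a| .
$$

Using the supporting lines of $\Phi$ at $x'$ and at $x$, we obtain

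$$
(t'-t)(y-2h)\le\Phi(x+y)-\Phi(x)-ty=y^2/2-\{g(y)-Hy\}. \tag{A.11}
$$

It remains to bound $g(y)-Hy$ from below at a suitable $y$.

For $y>0$, let

$$
\omega_y(ds)=\frac{y^{3/2}}{\pi s^{3/2}(s+y)}\,ds,\qquad s>0 .
$$

Then $\int s\,\omega_y(ds)=y$, and

$$
\log\Big|1-\frac ya\Big|+\int\log\Big|1+\frac sa\Big|\,\omega_y(ds)=
\begin{cases}0,&a<0,\\[1ex] 2\alpha+\log\Big|\dfrac{1-\alpha}{1+\alpha}\Big|,&a>0,\end{cases} \tag{A.12}
$$

where $\alpha=\sqrt{y/|a|}$. To verify this, substitute $s=yv^2$, which turns $\omega_y$ into $\frac2\pi\{v^{-2}-(1+v^2)^{-1}\}\,dv$. Then use the standard integrals

$$
\int_0^\infty\frac{\log(1+\alpha^2v^2)}{v^2}dv=\pi\alpha,\qquad
\int_0^\infty\frac{\log(1+\alpha^2v^2)}{1+v^2}dv=\pi\log(1+\alpha),
$$

$$
\int_0^\infty\frac{\log|1-\alpha^2v^2|}{v^2}dv=0,\qquad
\int_0^\infty\frac{\log|1-\alpha^2v^2|}{1+v^2}dv=\frac\pi2\log(1+\alpha^2).
$$

Let $y$ range over $[8h,16h]$. If $0<a\le2h$, then $\alpha\ge2$ and (A.12) is positive. Roots with $a>2h$ exceed $\sigma_i$, so there are fewer than $i$ of them. For each such root, the average of (A.12) over $y$ is at least

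$$
-4\int_0^\infty\log\Big|\frac{1+\alpha}{1-\alpha}\Big|\frac{d\alpha}{\alpha}=-2\pi^2 .
$$

Summing (A.12) over the roots, we find a $y\in[8h,16h]$ such that

$$
\{g(y)-Hy\}+\int\{g(-s)+Hs\}\,\omega_y(ds)\ge-2\pi^2i. \tag{A.13}
$$

By (A.3), $g(-s)+Hs\le s^2/2$. Lemma A.1 gives $|H|\le11\sqrt N$ and, for $s\ge\sqrt N$,

$$
g(-s)\le\sum_{k=1}^N\log\Big(1+\frac{6\sqrt Ns}{k}\Big)\le N\log\frac{7es}{\sqrt N}\le7\sqrt Ns .
$$

Thus $g(-s)+Hs\le18\min\{s^2,\sqrt Ns\}$ for all $s>0$. The integral in (A.13) is at most

$$
Cy^{3/2}\int_0^\infty\min\{s^2,\sqrt Ns\}\,s^{-5/2}\,ds\le CN^{1/4}y^{3/2}.
$$

Substituting in (A.11) gives $6h(t'-t)\le C(h^2+n^{1/4}h^{3/2}+i)$. This proves (A.10). $\square$

**Proof of Theorem 3:** Note that $1\le\ell=8\log n\le3n$. Let $D=\sum_i(\widehat\theta_i-\theta_i)^2$, which is the excess loss by Lemma 1. Let $\mathcal E$ be the event that $\|Z\|\le3\sqrt n$ and $\theta_i\in I_i$ for all $i$. By Theorem 1, $P(\mathcal E^c)\le Cn^{-4}$.

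Since $\psi(\sigma_i)\ge0$, we have $\widehat\theta_i=\max\{t_-(\sigma_i),0\}$. By (A.5) and (A.1) with $h=\sqrt n$, $|\widehat\theta_i-\sigma_i|\le C\sqrt n$. Hence $D\le Cm(n+\|Z\|^2)$ always, and the tail bound for $\|Z\|$ gives

$$
E[D\,1_{\mathcal E^c}]\le Cn^{-2}. \tag{A.14}
$$

On $\mathcal E$, the estimate $\widehat\theta_i$ lies between zero and $\theta_i$, so

$$
|\widehat\theta_i-\theta_i|\le\min\{|\theta_i|,|I_i|\}. \tag{A.15}
$$

Theorem 2(a) now gives $D\le Cm\ell$ on $\mathcal E$. This proves the high-probability statement and, with (A.14), the bound $E[D]\le Cm\log n$.

For the multiplicative bound, let

$$
\epsilon=(\ell/n)^{1/5},\qquad w=\epsilon\sqrt n,\qquad K=\lceil\epsilon^3n\rceil .
$$

Then $1\le w\le2\sqrt n$ and $K+\ell\le6\epsilon^3n$. By Theorem 2(b), there is an absolute constant $C_0$ such that $|I_j|\le C_0w$ for all $j\le\min\{K,m\}$. We claim that, on $\mathcal E$,

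$$
D\le C\sum_j\min\{\theta_j^2,w^2\}. \tag{A.16}
$$

If $|\widehat\theta_i-\theta_i|\le(C_0+1)w$ for every $i$, the claim follows from (A.15).

Otherwise, (A.15) shows that some $i>K$ has $|\theta_i|>(C_0+1)w$. Since $t_-(\sigma_i)\ge t_-(-\sigma_i)=-t_+(\sigma_i)$, we have $t_+(\sigma_i)\ge|\theta_i|$. For every $j\le K$, monotonicity of $t_+$ then gives

$$
\theta_j\ge t_+(\sigma_j)-|I_j|\ge t_+(\sigma_i)-C_0w>w .
$$

The sum in (A.16) is therefore at least $Kw^2\ge\epsilon^5n^2=n\ell$. Since $D\le Cm\ell$, the claim holds in this case too.

Take expectations in (A.16), and apply Lemma 3 and (A.14). This gives $E[D]\le C\epsilon R^*(\Theta)+Cn^{-2}$. $\square$

**Proof of Corollary 1:** The map $r\mapsto r+\Delta(r)$ is increasing and concave. Part (a) follows from Theorem 3, Jensen's inequality and Lemma 1. For part (b), apply Lemma 1 to the uniform prior on the orbit of any $\Theta$ in the class. Since $R^*$ is constant on orbits, $R^*(\Theta)\le M$. Now apply Theorem 3. $\square$
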